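# Linformer Revisited: Short Proofs and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linformer compresses the $n$ keys and values of an attention head to $k\ll n$ rows. Wang et al. (2020) support it with two theorems, both argued from the Johnson–Lindenstrauss lemma. We prove the first, that self-attention is low rank, at full strength with one orthogonal projection. The second, that compressed attention approximates full attention, **is false as stated**: we give an explicit input of head dimension 3 that requires $k=\Omega(n)$. In its place we prove two statements, each by a variance computation of a few lines. One is the unnormalized inequality that the original proof aims at, for every input. The other is the stated softmax inequality, for attention scores of bounded range. Both hold at the original order of $k$.

## 1 Introduction

An attention head compares every query with every key, so its cost is quadratic in the sequence length $n$ (Vaswani et al., 2017). The Linformer (Wang et al., 2020) lowers the cost to $O(nk)$ by multiplying the keys and values by $k\times n$ matrices. Its analysis asserts that $k$ can be taken independent of $n$, whatever the input.

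That analysis combines Gaussian concentration, a union bound, a linearization of the exponential and a rank reduction. Its difficulty comes from the fact that a Gaussian projection does not commute with the entrywise exponential. This leads to our question: *how much of the Linformer guarantee is true, and how little is needed to prove it?*

The low-rank theorem turns out to need no probability. For the approximation theorem we use matrices that select coordinates, because *selection commutes with the exponential*. What remains is the variance of a sample mean. We fall short of the approximation theorem as printed, and we show that any proof must. Table 1 lists the results.

**Table 1:** Status of the statements of Wang et al. (2020).

| Statement | Inputs | Outcome | Tool |
|---|---|---|---|
| Their Theorem 1 | all | proved (Theorem 1) | a projection |
| Their Theorem 2, unnormalized as in their appendix | all | proved (Theorem 2a) | a variance |
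| Their Theorem 2 | bounded score range | proved (Theorem 2b) | a variance |
| Their Theorem 2 | all | false (Theorem 4) | sign changes |

## 2 Backgrounds and Related works

### 2.1 Self-Attention and the Linformer Claims

We absorb the weight matrices into $Q,K,V\in\mathbb R^{n\times d}$, which loses no generality, and assume $n\ge2$. Let $A=QK^T/\sqrt d$ be the score matrix and $P$ its row-wise softmax. The rows of $V$ are $v_1,\dots,v_n$, and $\mathbf e_j$ is a standard basis vector. The *score range* is
$$\Delta=\max_{i,j,l}\,(A_{ij}-A_{il}).$$
Vector norms are Euclidean. Wang et al. do not specify $\|V\|$. We take the Frobenius norm and treat the spectral norm in Sections 4 and 5.2. Their two theorems are as follows.

**Claim I.** For each column $x$ of $V$ there is a matrix $\tilde P$ of rank $\Theta(\log n)$ such that $\|\tilde Px-Px\|\le\epsilon\|Px\|$ with probability $1-o(1)$.

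**Claim II.** For $k=\Theta(\min\{d\log d,\log n\}/\epsilon^2)$ there are random $E,F\in\mathbb R^{k\times n}$, allowed to depend on $Q,K,V$, such that each row $w$ of $A$ satisfies, with probability $1-o(1)$,
$$\|\operatorname{softmax}(wE^T)FV-\operatorname{softmax}(w)V\|\le\epsilon\,\|\operatorname{softmax}(w)\|\,\|V\|.\tag{1}$$

Their appendix does not treat the softmax denominator. It argues instead for
$$\|\exp(wE^T)FV-\exp(w)V\|\le\epsilon\,\|\exp(w)\|\,\|V\|.\tag{2}$$

### 2.2 Related works

**Gaussian Projections** (Wang et al., 2020): The original argument for Claim I uses the Johnson–Lindenstrauss inner product bound with error $\epsilon|\langle x,y\rangle|$, whereas the lemma gives $\epsilon\|x\|\|y\|$. The argument for Claim II takes $E=\delta R$ with $R$ Gaussian and $\delta$ tiny. As $\delta\to0$, however, $\exp(wE^T)$ tends to the all-ones vector and the output forgets the query. Chen et al. (2022) note that the Linformer formula departs from the sketch that motivates it, and Serret et al. (2026) describe its theoretical assumptions as very restrictive. We know of no earlier counterexample to Claim II.

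**Length-Squared Sampling** (Frieze et al., 2004; Drineas et al., 2006): Sampling rows in proportion to their squared norms is a classical way to approximate matrices and their products. Chen et al. (2022) apply sampled products to attention, and Han et al. (2024) sample by the squared row norms of $V$. The estimator and variance bound in Theorem 2a come from this line of work. We only observe that the estimator has the form required by (2).

**Uniform Sampling** (Bohbot et al., 2025; Haverbeck et al., 2026; Cohen, 2026): The closest result to Theorems 2b and 3 is Theorem 3.7 of Cohen (2026). It uses a Hilbert space feature map to handle a whole ball of queries, assumes bounded query and key norms, and measures error against $\max_j\|v_j\|$. Inequality (1) can demand the smaller unit $\|V\|/\sqrt n$. Theorem 2b reaches this unit without a feature map. Its centered ratio is the usual one from self-normalized importance sampling, and is used for attention by Haverbeck et al. (2026).

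**Compression Lower Bounds** (Liberty et al., 2026; Haverbeck et al., 2026): Sharp attention is known to resist compression. The usual hard input stores information in many large values, which makes $\|V\|$ large and (1) easy to satisfy. Our input has a single nonzero value and stores its information in the softmax denominator.

## 3 Low Rank by One Projection

**Theorem 1** (self-attention is low rank). *For any $s$ columns of $V$ there is a matrix $\tilde P$ of rank at most $s$ with $\tilde Px=Px$ for each of these columns $x$. The rank can also be made equal to any integer $r$ with $s\le r\le n-s$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span $U$ of the columns, and put $\tilde P=P\Pi$. To raise the rank, redefine $\tilde P$ on basis vectors of $U^\perp$, where it vanishes, sending them one at a time outside its current range. Each step adds one to the rank, and at least $n-s$ basis vectors are available. ∎

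Taking $s=1$ and $r=\lceil\log n\rceil$ proves Claim I with zero error and probability one. The printed statement has a strict inequality, although its proof does not. The strict form also follows unless $Px=0$, in which case no matrix satisfies it.

Claim I lets $\tilde P$ depend on the column, and every proof must use this freedom. To see this, take $A_{ij}=ij$. Then $P$ is a Vandermonde matrix with rescaled rows, so it is invertible. Put $x_i=P^{-1}\mathbf e_i$. If $\|\tilde Px_i-\mathbf e_i\|\le\epsilon<1$, the projection of $\mathbf e_i$ onto the range of $\tilde P$ has squared length at least $1-\epsilon^2$. These squared lengths sum to the rank.

So for any random $\tilde P$ of rank at most $r$, one of $x_1,\dots,x_s$ has success probability at most $r/((1-\epsilon^2)s)$. The case $s=n$ rules out a choice independent of $V$, including the original one. The case $s=d\gg\log n$ rules out one choice for all columns.

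## 4 Model

We keep the Linformer architecture and choose its projections by sampling. Draw indices $j_1,\dots,j_k$ independently from a distribution $\pi$ on $\{1,\dots,n\}$, and let the $t$-th row of $E$ be $\mathbf e_{j_t}^T$. Then $wE^T=(w_{j_1},\dots,w_{j_k})$.

Besides Markov's inequality, we use only the following fact. For independent copies $X_t$ of a random vector $X$, the cross terms vanish and
$$\mathbb E\Big\|\frac1k\sum_{t=1}^kX_t-\mathbb EX\Big\|^2=\frac{\mathbb E\|X\|^2-\|\mathbb EX\|^2}{k}\le\frac{\mathbb E\|X\|^2}{k}.\tag{3}$$

**Theorem 2** (linear self-attention). *Let $Q,K,V$ be arbitrary, $k\ge1$ and $\epsilon>0$.*

*(a) There are random $E,F$ such that each row $w$ of $A$ satisfies (2) with probability at least $1-1/(k\epsilon^2)$.*

*(b) There is a random $E=F$, independent of the input, such that each row $w$ of $A$ satisfies (1) with probability at least $1-e^{2\Delta}/(k\epsilon^2)$.*

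*Proof.* We may assume $V\ne0$.

(a) Take $\pi_j=\|v_j\|^2/\|V\|^2$, and let the $t$-th row of $F$ be $\mathbf e_{j_t}^T/(k\pi_{j_t})$. Then $\exp(wE^T)FV$ is the average of $k$ independent copies of $X=e^{w_j}v_j/\pi_j$, where $j\sim\pi$. We have
$$\mathbb EX=\exp(w)V,\qquad \mathbb E\|X\|^2=\sum_{j:\,\pi_j>0}e^{2w_j}\|V\|^2\le\|\exp(w)\|^2\|V\|^2 .$$
Apply (3) and Markov's inequality.

(b) Take $\pi$ uniform and $F=E$. With $p=\operatorname{softmax}(w)$ and $y=pV$,
$$\operatorname{softmax}(wE^T)EV-y=\frac{\frac1k\sum_tp_{j_t}(v_{j_t}-y)}{\frac1k\sum_tp_{j_t}}.\tag{4}$$
The denominator is at least $p_{\min}$. The numerator averages $k$ independent copies of $X=p_j(v_j-y)$, which has mean zero. Since $\sum_jp_j\|v_j-y\|^2\le\sum_jp_j\|v_j\|^2$,
$$\mathbb E\|X\|^2\le\frac{p_{\max}}n\sum_jp_j\|v_j-y\|^2\le\frac{p_{\max}^2}{n}\|V\|^2 .$$
Now $p_{\max}/p_{\min}\le e^\Delta$ and $1/n\le\|p\|^2$. By (3), the expected squared norm of (4) is at most $e^{2\Delta}\|p\|^2\|V\|^2/k$. Apply Markov's inequality. ∎

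At the value of $k$ in Claim II, the failure probability in (a) is $O(1/\min\{d\log d,\log n\})$. The same holds in (b) when $\Delta=O(1)$. This is $o(1)$ as $n,d\to\infty$, which is also the limit that the original union bound requires.

We record two variations.

**Spectral norm:** Since $\|V\|^2\le d\|V\|_2^2$, Theorem 2 holds for the spectral norm with its failure probabilities multiplied by $d$. They remain $o(1)$ at $k=\Theta(d\log d/\epsilon^2)$, with $\Delta=O(1)$ in (b).

**Fixed head dimension:** One might read $o(1)$ as a limit in $n$ alone, or ask that all rows succeed together. For bounded score range, both readings hold with probability one.

**Theorem 3** (all rows at once). *If $k\ge64e^{5\Delta}\min\{d+1,\,2\log n\}/\epsilon^2$, then some fixed $E=F$ satisfies (1) for every row of $A$.*

The proof, in Appendix A, uses the same sample and the identity (4), with a Gaussian comparison in place of (3).

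## 5 Counterexamples

### 5.1 Unbounded Scores

**Theorem 4** (Claim II is false). *For every $n\ge2$ and $d\ge3$ there are $Q,K,V\in\mathbb R^{n\times d}$ with the following property. For any $\epsilon\le1/4$ and any random $E,F\in\mathbb R^{k\times n}$, some row of $A$ violates (1) with probability at least $1/2-k/n$.*

We use a zero count of Kalai et al. (2010, Proposition 7 of the full version): a nontrivial linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2(k-1)$ real zeros. The quadratic scores below are a standard device for addressing positions.

*Proof.* Let the $i$-th query be $(1,i,i^2)$. Let the $j$-th key be $\sqrt d\,(3-24j^2,\,24j,\,-6)$ for $j<n$, and let the last key be zero. Pad with zeros if $d>3$. Then
$$A_{ij}=3-6(i-2j)^2\quad(j<n),\qquad A_{in}=0.$$
Let $V_{n1}=1$ be the only nonzero entry of $V$. The right side of (1) is at most $1/4$, and the first coordinate of the true output in row $i$ is $P_{in}$.

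*The true output alternates.* For even $i$, the key $j=i/2$ has score 3, so $P_{in}\le1/(1+e^3)<1/4$. For odd $i$,
$$\sum_{j<n}e^{A_{ij}}\le2\sum_{m\ge1}e^{3-6m^2}<\frac13,$$
so $P_{in}>3/4$.

*The compressed output cannot alternate as often.* Fix $E$ and $F$. The $t$-th compressed score in row $i$ is $\phi_t(i)$, where $\phi_t$ is a polynomial of degree at most 2. The first coordinate of the compressed output, minus $1/2$, therefore has the sign of $h(i)$, where
$$h(x)=\sum_{t=1}^k\big(F_{tn}-\tfrac12\big)e^{\phi_t(x)}.$$
If row $i$ satisfies (1), then $h(i)>0$ for odd $i$ and $h(i)<0$ for even $i$. So if $b$ rows fail, $h$ changes sign on at least $n-1-2b$ of the intervals $(i,i+1)$.

Perturb the quadratic coefficients of the $\phi_t$ to make them distinct, preserving these finitely many strict signs. For large $C$, the function $e^{-Cx^2}h(x)$ is then a combination of $k$ Gaussian densities with distinct variances. It has at most $2(k-1)$ sign changes, so $b\ge n/2-k$. This holds for every $E$ and $F$. Take expectations and average over the rows. ∎

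The choice of norms is immaterial. Here $\|V\|=1$ in the Frobenius, spectral and entrywise norms, and a probability vector has $\ell_p$ norm at most 1 for every $p\ge1$.

To refute Claim II, Rolle's theorem can replace the cited zero count. Divide $h$ by one of its exponentials and differentiate once. One term disappears, and the others acquire polynomial coefficients of degree less than 2. Remove the next term in the same way with two derivatives, the next with four, and so on. Each derivative loses at most one sign change, so $h$ has at most $2^k-1$ of them. Some row thus fails with probability at least $1/2-2^{k-1}/n$. For $d=3$ and $\epsilon=1/4$, Claim II keeps $k$ bounded, so this tends to $1/2$.

### 5.2 Limits of the Repair

Neither the exponential dependence on $\Delta$ nor the Frobenius norm can be dropped from Section 4.

**Theorem 5** (limits of the repair). *Let $\epsilon=1/4$, and require each row to succeed with probability at least $0.9$.*

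*(a) For all large $m$ there is an input with $d=m+1$ and $\Delta\le2m$ on which (1) requires $k>e^{m/20}$.*

*(b) If $\|V\|$ denotes the spectral norm and $n$ is a power of two, there is an input with $d=n$ and $\Delta=\log3$ on which each of (1) and (2) requires $k=\Omega(n)$.*

Part (a) counts sign patterns and part (b) counts dimensions. The proofs are in Appendix B.

## 6 Conclusion

The low-rank theorem of the Linformer follows from one projection. Its approximation theorem fails in general because of the softmax denominator. When the denominator is omitted or the score range is bounded, the stated order of $k$ follows from the variance of a sample mean.

## Broader Impact

These results concern worst-case guarantees and do not dispute the experiments of Wang et al. Work that relies on their approximation theorem needs an additional assumption on its inputs.

## Appendix A. Proof of Theorem 3

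Let $g_t,g_t'$ be independent standard Gaussians. We use three textbook facts (Ledoux and Talagrand, 1991). The comparison step follows the usual proof of Chevet's inequality.

1. *Symmetrization.* For i.i.d. indices $j_t$ and a bounded family of real functions $f$,
$$\mathbb E\sup_f\sum_t\big(f(j_t)-\mathbb Ef(j_t)\big)\le\sqrt{2\pi}\;\mathbb E\sup_f\sum_tg_tf(j_t).$$
2. *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
3. *Gaussian maxima.* For at most $n$ vectors $x$ of norm at most $R$ in a subspace of dimension at most $m$, we have $\mathbb E\max_x\langle g,x\rangle\le R\sqrt{\min\{m,2\log n\}}$.

*Proof.* Sample $E=F$ uniformly. Subtract from each row of $A$ its smallest entry, which changes neither side of (1). The rows $w$ now lie in $[0,\Delta]^n$ and in a subspace of dimension at most $d+1$. Put $r=\min\{d+1,2\log n\}\ge1$.

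For vectors $u_1,\dots,u_n$ with $\frac1n\sum_j\|u_j\|^2=\tau^2$, define
$$D(u)=\max_w\Big\|\frac1k\sum_te^{w_{j_t}}u_{j_t}-\frac1n\sum_je^{w_j}u_j\Big\|.$$
We first show that
$$\mathbb ED(u)\le4e^{2\Delta}\tau\sqrt{r/k}.\tag{5}$$
Condition on the sample and put $S^2=\sum_t\|u_{j_t}\|^2$. For rows $w$ and unit vectors $z$, let
$$X_{w,z}=\sum_tg_te^{w_{j_t}}\langle z,u_{j_t}\rangle,\qquad Y_{w,z}=\sqrt2\,e^\Delta\sum_t\big(g_t\langle z,u_{j_t}\rangle+g_t'w_{j_t}\|u_{j_t}\|\big).$$
Fact 2 applies, because for $a,a'\in[0,\Delta]$, unit vectors $z,z'$ and any vector $u$,
$$\big(e^a\langle z,u\rangle-e^{a'}\langle z',u\rangle\big)^2\le2e^{2\Delta}\big(\langle z-z',u\rangle^2+(a-a')^2\|u\|^2\big).$$
We have $\mathbb E\|\sum_tg_tu_{j_t}\|\le S$. The vectors $(w_{j_t}\|u_{j_t}\|)_t$ have norm at most $\Delta S$ and depend linearly on $w$. Fact 3 therefore gives
$$\mathbb E\sup X\le\sqrt2\,e^\Delta S\,(1+\Delta\sqrt r)\le\sqrt2\,e^{2\Delta}S\sqrt r.$$
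Now (5) follows from Fact 1, since $\mathbb ES\le\tau\sqrt k$ and $2\sqrt\pi<4$.

In (4), replace $p_j$ by $e^{w_j}$, which leaves the ratio unchanged. The denominator is then at least 1. Since $\sum_je^{w_j}(v_j-y)=0$, the numerator has norm at most $D(v)+\|y\|D(1)$, where $D(1)$ refers to the scalars $u_j=1$. Also $\|y\|^2\le\sum_jp_j\|v_j\|^2\le e^\Delta\|V\|^2/n$. By (5), the largest error over all rows has expectation at most
$$8e^{5\Delta/2}\sqrt{r/k}\;\frac{\|V\|}{\sqrt n}\le\epsilon\,\frac{\|V\|}{\sqrt n}.$$
Some sample meets this bound. Since $\|\operatorname{softmax}(w)\|\ge1/\sqrt n$, it satisfies (1) for every row. ∎

## Appendix B. Proof of Theorem 5

We use the bound of Warren (1968): for $N\ge M$, any $N$ real polynomials of degree at most $D$ in $M$ variables take at most $(4eDN/M)^M$ sign patterns in $\{\pm1\}^N$.

*Proof.* (a) Let $N=\lfloor e^{m/16}\rfloor$. By Hoeffding's inequality, two independent uniform points of $\{\pm1\}^m$ have inner product above $m/2$ with probability at most $e^{-m/8}$. A union bound gives $x_1,\dots,x_N\in\{\pm1\}^m$ with all pairwise inner products at most $m/2$.

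For each $T\subseteq\{1,\dots,N\}$ we build an input with $n=N+1$ tokens:

- The queries are $\sqrt d\,(1,x_i)$ for $i\le N$, and the last query is zero.
- For $j\le N$, the key is $(0,x_j)$ if $j\in T$ and zero otherwise. The last key is $(3m/4,0,\dots,0)$.
- The only nonzero entry of $V$ is $V_{n1}=1$.

All scores lie in $[-m,m]$. For large $m$ and $i\le N$, we have $P_{in}\le e^{-m/4}<1/4$ if $i\in T$, and $P_{in}\ge1/(1+Ne^{-m/4})>3/4$ otherwise.

Suppose that for every $T$ some projected dimension at most $k=\lfloor e^{m/20}\rfloor$ suffices. As in Theorem 4, the first coordinate of the compressed output in row $i\le N$, minus $1/2$, has the sign of a sum of at most $k$ exponentials. Because $x_i\in\{\pm1\}^m$, this sum can be written as
$$h_i(c,z)=\sum_{t=1}^kc_t\prod_{l:\,x_{il}=1}z_{tl},\qquad z_{tl}>0.$$
The polynomials $h_i$ do not depend on $T$. They have degree at most $m+1$ in $M=k(m+1)$ variables, and $M\le N$ for large $m$.

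For each $T$, some realization of $E,F$ fails on at most $N/10$ of these rows. On the other rows, $h_i<0$ for $i\in T$ and $h_i>0$ for $i\notin T$. A small change in $c_1$ preserves these signs and makes every $h_i$ nonzero. So every point of $\{\pm1\}^N$ lies within Hamming distance $N/10$ of a sign pattern of $(h_i)$.

A ball of that radius has at most $2^{N/2}$ points, so Warren's bound gives $2^{N/2}\le(4eN)^M$. This fails for large $m$, since $M\log(4eN)=O(m^2e^{m/20})=o(N)$.

(b) Take $V=I$ and $A=\frac12(\log3)H$, where $H$ is a Hadamard matrix with rows $H_1=\mathbf 1,H_2,\dots,H_n$. For $i\ge2$, the $i$-th row of $P$ is $P_i=(\mathbf 1+H_i/2)/n$, and $\|P_i\|^2=5/(4n)$.

Either (1) or (2) places $P_i$ within $\|P_i\|/4$ of the row space of $F$. The unit vector $H_i/\sqrt n$ is then within $\sqrt5/4$ of the span $L$ of $\mathbf 1$ and the rows of $F$. Its projection onto $L$ thus has squared length greater than $1/2$. These vectors are orthonormal and $\dim L\le k+1$, so at most $2(k+1)$ of the rows $i\ge2$ succeed. Taking expectations gives $2(k+1)\ge0.9(n-1)$. ∎
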